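# Sharp Sample Requirements for Misspecified Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex $T$-level compositional problems whose parameters must be learned from data. Yang, Fang, and Shanbhag (2024) bound the expected squared gradient by $O(\ln K/\sqrt K)$ using $O(K)$ samples of each of three kinds: Jacobians, function values, and learning gradients. We improve this result in three ways. First, under their assumptions, the rate $O(K^{-1/2})$ needs only $O(\sqrt K)$ value and learning samples, and all values can be collected at the initial decision. Second, an adaptive scheme makes the fourth powers of the gradient norms summable, so its rate is $o(K^{-1/2})$ on every problem, in expectation and almost surely. Third, we allow each kind of sample its own tail index, and allow learning problems that are neither smooth nor strongly convex. In this class we determine, up to constants, all sample budgets that suffice for a given accuracy. The resulting minimax rate has a regime in which value noise and Jacobian noise interact. With strongly convex learning and finite-variance Jacobians, the rate $K^{-1/2}$ holds exactly when values and learning gradients have moments of order at least $4/3$.

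**Keywords:** compositional optimization · misspecification · oracle complexity · heavy tails

## 1. Introduction

Stochastic gradient methods are usually analyzed for a known model with unbiased gradient samples. Both premises fail when the objective nests several expectations and depends on parameters that are still being estimated. We consider the problem

$$\min_{x\in X}\ F(x):=f^{(1)}\big(f^{(2)}(\cdots f^{(T)}(x;\theta_T^*)\cdots;\theta_2^*);\theta_1^*\big).\tag{1.1}$$

Each layer $f^{(j)}(\cdot\,;\theta_j):\mathbb R^{d_j}\to\mathbb R^{d_{j-1}}$, with $d_0=1$, is an expectation. Each $\theta_j^*$ solves a stochastic learning problem over a set $\Theta_j$. A method for (1.1) consumes three resources.

(i) *Jacobian samples* supply the factors in the chain rule.

(ii) *Value samples* locate the points at which those factors must be evaluated.

(iii) *Learning samples* identify the parameters.

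The main nonconvex result of Yang, Fang, and Shanbhag (2024, Theorem 4.1), hereafter YFS, gives a randomly selected iterate with $\mathbb E\|\nabla F\|^2=O(\ln K/\sqrt K)$. It assumes $X=\mathbb R^{d_T}$, strongly convex learning, and bounded fourth moments, and it spends the three resources in fixed proportions. We ask how much of each is needed.

### 1.1. Motivating Applications

(A) *Inventory with heavy-tailed demand.* Suppose a smooth penalty is applied to the expected shortage $\mathbb E(D-x)^+$, where the demand $D$ has a bounded density. The sampled derivative $-\mathbf 1\{D>x\}$ is bounded, but the sampled value inherits the tail of $D$ and may have infinite variance.

(B) *Weakly identified parameters.* A quantile is learned from a nonsmooth sampled loss. If the density vanishes at the quantile, the expected loss is not strongly convex.

### 1.2. Related Work

**1.2.1. Misspecification.** Jiang and Shanbhag (2016) analyze coupled learning and optimization for single-level problems, and YFS extend that framework to compositions. Ramdas and Singh (2013) give optimal learning rates under growth conditions. Wang et al. (2021) analyze stochastic gradient descent (SGD) with infinite variance.

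**1.2.2. Stochastic Compositional Gradient Methods.** Following Wang et al. (2017) and Yang et al. (2019), several methods track inner values by linearization (Chen et al. 2021, Ruszczyński 2021, Balasubramanian et al. 2022). For known parameters and bounded variances, the best guarantee we know in the present oracle model is that of Jiang et al. (2026). It reaches gradient norm $\epsilon$ with $O(\epsilon^{-4})$ Jacobians and $O(\epsilon^{-4})$ values.

The complexity $O(\epsilon^{-3})$ is available with a stronger oracle that evaluates one mean-square smooth sample at several points (Zhang and Xiao 2021, Jiang et al. 2022). Chayti and Fakhouri (2026) allow separate tail indices for values and Jacobians in two-level problems with a convex outer function.

**1.2.3. Single-Level Complexity.** With bounded variance, $\Omega(\epsilon^{-4})$ gradients are necessary (Arjevani et al. 2023). With $p$th moments, the exponent becomes $(3p-2)/(p-1)$ (Zhang et al. 2020, Hübler et al. 2025). Known almost sure rates for the smallest squared gradient of SGD have the form $o(K^{-1/2+\eta})$ with $\eta>0$ (Liu and Yuan 2022).

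**1.2.4. Novelty.** Sampling a derivative at a random point of a segment gives an unbiased increment. This device appears in Shen et al. (2019) and Cutkosky et al. (2023). Recursive estimators with resets appear in Fang et al. (2018) and Arjevani et al. (2020). We apply both ideas along the *estimated* path of every layer, which makes each tracking residual an exact martingale.

Our adaptive rule is related to the norm test of Byrd et al. (2012). Our lower bounds use the hidden chains of Carmon et al. (2020) and the random masking of Arjevani et al. (2023). Their new ingredient is a chain of unequal scales that prices values against Jacobians.

### 1.3. Gaps, Contributions, and Outline

Suppose values, Jacobians, and learning gradients have moments of orders $p_0,p_1,p_\theta\in(1,2]$, and the learning problems have growth of order $q\ge2$. Define

$$a_0=\frac{p_0}{p_0-1},\qquad a_1=\frac{p_1}{p_1-1},\qquad \lambda=\frac{(q-1)p_\theta}{p_\theta-1},$$

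$$\kappa=\max\Big\{2+a_1,\ \ 2+\frac{a_0}{p_1},\ \ a_0,\ \ \lambda\Big\}.\tag{1.2}$$

The YFS assumptions imply ours with $p_0=p_1=p_\theta=q=2$, for which $\kappa=4$.

(i) *Optimal budgets.* Theorems 2.1 and 4.2 characterize the sufficient budgets with no logarithmic gap. The minimax squared stationarity error after $K$ samples in total is $\Theta(K^{-2/\kappa})$.

(ii) *A faster rate on every problem.* If $\kappa>\max\{a_0,\lambda\}$, Theorem 3.1 makes the $\kappa$th powers of the errors summable and gives the rate $o(K^{-2/\kappa})$. In the finite-variance case with $q=2$, Theorem 4.1 shows that every nonincreasing error profile with summable fourth powers can be forced, up to a constant.

The table compares budgets for accuracy $\epsilon$ when $q=2$.

| Result | Jacobians | Values | Learning | Moments (same order) |
|---|---|---|---|---|
| YFS | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ | $4,\ 4,\ 4$ |
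| Jiang et al. (2026) | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ | $\theta^*$ known | $2,\ 2$ |
| Theorem 2.1 | $O(\epsilon^{-4})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | $2,\ 2,\ 2$ |
| Theorem 2.1 | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ | $2,\ 4/3,\ 4/3$ |

**1.3.1. Organization and Notation.** Sections 2 and 3 present the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. The appendices contain all proofs.

Vectors carry the Euclidean norm and matrices the operator norm. We write $\nabla f^{(j)}$ for the transposed Jacobian and $\Pi_X$ for projection onto $X$. Stationarity is measured by

$$\mathcal R(x)=\|x-\Pi_X[x-\nabla F(x)]\|,$$

which equals $\|\nabla F(x)\|$ without constraints. The *median* of $2r-1$ vectors is the one among them that is the center of the smallest closed ball containing $r$ of them. The positive constants $C$ and $c$ may change between lines. They depend only on $T$, the exponents, and the bound $B$ below, and never on a dimension.

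## 2. A Basic Algorithm

**Sampling oracle (SO).** Every call uses fresh randomness. Given $(j,y,\theta_j)$, a value call returns an unbiased sample of $f^{(j)}(y;\theta_j)$, and a Jacobian call returns an unbiased sample of $\nabla f^{(j)}(y;\theta_j)$. Given $(j,\theta_j)$, a learning call returns a stochastic subgradient $g_j(\theta_j)$ of the $j$th learning loss. We denote the numbers of these calls by $N_0$, $N_1$, and $N_\theta$.

We learn each parameter by projected SGD from any point of $\Theta_j$:

$$\theta_j^{k+1}=\Pi_{\Theta_j}\big[\theta_j^k-\gamma_kg_j(\theta_j^k)\big],\qquad \gamma_k=\Big(\frac{2B}{k+1}\Big)^{(\lambda-q+2)/\lambda}.\tag{2.1}$$

The algorithm measures inner values once every $S$ steps. Between measurements it transports them using Jacobians alone.

**Algorithm 1**

**Input:** $x_1\in X$, $\epsilon\in(0,1]$, and positive integers $M,S$.

Run $\lceil\epsilon^{-\lambda}\rceil$ steps of (2.1), and use the resulting $\bar\theta$ in all calls below. Set $b_0=\lceil\epsilon^{-a_0}\rceil$ and $b_1=\lceil\max\{\epsilon^{-a_1},S^{a_1-1}\}\rceil$.

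**for** $k=1,\dots,M$ **do**

1. Set $y_k^{(T)}=x_k$. For $j=T,\dots,2$, do one of the following.
   - *Calibrate*, if $S$ divides $k-1$. Let $y_k^{(j-1)}$ be the mean of $b_0$ sampled values of layer $j$ at $y_k^{(j)}$.
   - *Transport*, otherwise. Sample Jacobians $J_1,\dots,J_{b_1}$ of layer $j$ at independent uniform points of the segment $[y_{k-1}^{(j)},y_k^{(j)}]$, and set
   $$y_k^{(j-1)}=y_{k-1}^{(j-1)}+\frac1{b_1}\sum_{l=1}^{b_1}J_l^\top\big(y_k^{(j)}-y_{k-1}^{(j)}\big).$$
2. Let $\bar J_j$ be the mean of $b_1$ fresh Jacobians of layer $j$ at $y_k^{(j)}$. Set $G_k=\bar J_T\cdots\bar J_1$.
3. Set $s_k=\Pi_X[x_k-G_k]-x_k$ and $x_{k+1}=x_k+\min\{1,\epsilon/\|s_k\|\}\,s_k$.

**end for**

**Output:** $x_{M+1}$ and a point $\hat x$ drawn uniformly from $x_1,\dots,x_M$.

Fix $B\ge1$.

**Assumption 2.1.**

(i) *The set $X$ is closed and convex, and the initial point satisfies $F(x_1)-\inf_XF\le B$.*

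(ii) *For all $j$ and $\theta_j$, the maps $f^{(j)}(\cdot\,;\theta_j)$ and $\nabla f^{(j)}(\cdot\,;\theta_j)$ are $B$-Lipschitz.*

(iii) *For all $y$, the maps $\nabla f^{(j)}(y;\cdot)$ for $j\ge1$ and $f^{(j)}(y;\cdot)$ for $j\ge2$ are $B$-Lipschitz.*

(iv) *The error of a sampled value has $p_0$th moment at most $B^{p_0}$. The error of a sampled Jacobian has $p_1$th moment at most $B^{p_1}$.*

**Assumption 2.2.** *Each $\Theta_j$ is closed and convex and contains $\theta_j^*$. For all $\theta\in\Theta_j$,*

$$\mathbb E\|g_j(\theta)\|^{p_\theta}\le B^{p_\theta},\qquad \langle\mathbb Eg_j(\theta),\theta-\theta_j^*\rangle\ge\|\theta-\theta_j^*\|^q/B.$$

The last inequality holds for any convex loss whose excess over its minimum is at least $\|\theta-\theta_j^*\|^q/B$. It requires neither smoothness nor convexity. Assumption 2.1(ii) implies that $F$ and $\nabla F$ are $C$-Lipschitz.

### 2.1. Convergence Rates

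**Proposition 2.1 (Expected Descent).** *Suppose Assumptions 2.1 and 2.2 hold. From any starting point $x_1\in X$, Algorithm 1 satisfies*

$$M\epsilon\,\mathbb E\mathcal R(\hat x)\le F(x_1)-\mathbb EF(x_{M+1})+CM\epsilon^2.\tag{2.2}$$

*It uses $N_0\le C\lceil M/S\rceil\epsilon^{-a_0}$, $N_1\le CM(\epsilon^{-a_1}+S^{a_1-1})$, and $N_\theta\le C\epsilon^{-\lambda}$ calls.*

**Theorem 2.1 (Sufficient Budgets).** *Suppose Assumptions 2.1 and 2.2 hold. For every $\epsilon\in(0,1]$ and integer $1\le R\le\epsilon^{-2}$, two runs of Algorithm 1 and a validation step produce $\tilde x\in X$ with $\mathbb E\mathcal R(\tilde x)^2\le C\epsilon^2$, using*

$$N_0\le CR\epsilon^{-a_0},\qquad N_1\le C\big(\epsilon^{-2-a_1}+R^{1-a_1}\epsilon^{-2a_1}\big),\qquad N_\theta\le C\epsilon^{-\lambda}.$$

*If $R=1$, every value call belongs to a calibration at the initial decision $x_1$.*

Both results are proved in Appendix A.

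**Remark 2.1.** The integer $R$ bounds the number of calibrations per run. When $p_1=2$, both terms in $N_1$ equal $\epsilon^{-4}$ at $R=1$, so one calibration suffices. Under the YFS assumptions, taking $\epsilon=K^{-1/4}$ gives the rate $O(K^{-1/2})$ from $O(K)$ Jacobians and $O(\sqrt K)$ other samples. The saving in learning samples is elementary. The saving in values is less expected, because the iterates may travel a distance of order $1/\epsilon$ from the only decision at which values were observed.

## 3. An Adaptive Scheme

A fixed-horizon analysis charges the whole initial gap to every accuracy level, although that gap can be spent only once. The next scheme exploits this by letting the observed residual set the next tolerance. Suppose $\kappa>\max\{a_0,\lambda\}$, and put $\beta=\min\{1,\kappa-a_0,\kappa-\lambda\}$.

**Algorithm 2**

**Input:** $x_1\in X$ and a constant $A>0$. Set $z_1=x_1$ and $\epsilon_1=1$.

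**for** $i=1,2,\dots$ **do**

1. Run Algorithm 1 from $z_i$ with $\epsilon=\epsilon_i$, $M=\lceil\epsilon_i^{\beta-2}\rceil$, and $S=\lceil\epsilon_i^{-a_0/a_1}\rceil$. Let $z_{i+1}$ be its last point and $\hat x_i$ its random point.
2. Run Algorithm 1 independently $2\lceil\kappa\rceil-1$ times from $\hat x_i$, with $\epsilon=\epsilon_i$ and $M=S=1$. Let $\hat G_i$ be the median of the resulting gradient estimates.
3. Report $\hat x_i$, and set
$$\rho_i=\|\hat x_i-\Pi_X[\hat x_i-\hat G_i]\|,\qquad \epsilon_{i+1}=\min\big\{1,\max\{\epsilon_i/2,\ \rho_i/A\}\big\}.$$

**end for**

Let $\bar x_k$ be the most recently reported point at the time of the $k$th oracle call, counting calls of all three kinds. During the first round, $\bar x_k=x_1$.

**Theorem 3.1 (Summable Errors).** *Suppose Assumptions 2.1 and 2.2 hold and $\kappa>\max\{a_0,\lambda\}$. There is a choice of $A$, depending only on $B$, $T$, and the exponents, for which the following statements hold.*

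(a) $\displaystyle\sum_{k=1}^\infty\mathbb E\mathcal R(\bar x_k)^\kappa\le C$.

(b) *Both in expectation and almost surely,* $\displaystyle\frac1K\sum_{k=1}^K\mathcal R(\bar x_k)^2=o(K^{-2/\kappa})$.

The proof is in Appendix B.

**Remark 3.1.** Under the hypotheses of the YFS theorem, we obtain

$$\sum_{k=1}^\infty\mathbb E\|\nabla F(\bar x_k)\|^4\le C,\qquad \frac1K\sum_{k=1}^K\mathbb E\|\nabla F(\bar x_k)\|^2=o(K^{-1/2}).$$

The first bound is uniform over problems. The little-$o$ statement holds for each fixed problem, so it is consistent with the minimax bounds below.

## 4. Lower Bounds

In this section $T\ge2$, $X=\mathbb R^{d_T}$, and $B$ exceeds a constant that depends only on the exponents. A *problem* is an instance of any finite dimension satisfying Assumptions 2.1 and 2.2. Algorithms may be adaptive and randomized, but their numbers of calls are bounded independently of the problem.

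**Theorem 4.1 (Unavoidable Error Profiles).** *Let $\tau_1\ge\dots\ge\tau_K>0$ satisfy $\sum_k\tau_k^{2+a_1}\le1$. Suppose an algorithm produces points $\hat x_1,\dots,\hat x_K$, each $\hat x_k$ after at most $k$ Jacobian calls. Then there is a single problem on which*

$$\mathbb P\big(\|\nabla F(\hat x_k)\|\ge\tau_k/5\big)\ge1/2\qquad\text{for every }k\le K.$$

**Theorem 4.2 (Necessary Budgets).** *Let $\epsilon\in(0,1/2]$. Suppose an algorithm with budgets $N_0,N_1,N_\theta$ achieves $\mathbb P(\|\nabla F(\hat x)\|<\epsilon/5)\ge3/4$ on every problem. Then, for some integer $1\le R\le1/\epsilon$,*

$$N_0\ge cR\epsilon^{-a_0},\qquad N_1\ge c\big(\epsilon^{-2-a_1}+R^{1-a_1}\epsilon^{-2a_1}\big),\qquad N_\theta\ge c\epsilon^{-\lambda}.$$

Thus every sufficient budget dominates, up to constants, one of those in Theorem 2.1.

**Corollary 4.1 (Minimax Rate).** *Among algorithms making at most $K$ calls in total, the smallest worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$ is $\Theta(K^{-2/\kappa})$. In particular, the rate $O(K^{-1/2})$ is attainable if and only if*

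$$p_1=2,\qquad p_0\ge4/3,\qquad\text{and}\qquad\lambda\le4.$$

The proofs are in Appendix C.

**Remark 4.1.** The term $2+a_0/p_1$ in (1.2) arises from nesting. For $p_1=3/2$ and $p_0=5/4$, single-level optimization and the estimation of one inner value each cost $\epsilon^{-5}$ samples. The compositional problem with known parameters costs $\Theta(\epsilon^{-16/3})$.

Misspecification leaves the rate unchanged exactly when $\lambda$ is at most the largest of the other three terms. With finite variances, this means $q\le3$.

## 5. Concluding Remarks

The three kinds of samples have different costs. With finite variances, Jacobians set the rate, and values and learning gradients are needed only in the amounts required for a single estimate. With heavier tails, values and Jacobians trade off as described in Theorems 2.1 and 4.2.

Our algorithms use mini-batches and require the exponents and the bound $B$. The lower bounds concern the moment classes defined here and use high dimension. They do not exclude dimension-dependent gains of the kind studied by Vavasis (1993). We have not addressed the YFS result for strongly convex objectives.

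## Appendix A. Proofs for Section 2

For $p\in(1,2]$, the map $u\mapsto\|u\|^{p-2}u$, taken as zero at the origin, is $(p-1)$-Hölder with constant $2^{2-p}$ (Rodomanov and Nesterov 2020). Integration gives

$$\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+2\|v\|^p.\tag{A.1}$$

By induction, martingale differences $\zeta_l$ satisfy the von Bahr–Esseen inequality

$$\mathbb E\Big\|\sum_l\zeta_l\Big\|^p\le2\sum_l\mathbb E\|\zeta_l\|^p.\tag{A.2}$$

**Lemma A.1.** *The iterates (2.1) satisfy $\mathbb E\|\theta_j^{N+1}-\theta_j^*\|\le CN^{-1/\lambda}$.*

*Proof.* We use a $p$th-power potential, as do Wang et al. (2021). Write $p=p_\theta$, $r_k=\|\theta_j^k-\theta_j^*\|$, and $\eta=(2B/(k+1))^{1/\lambda}$. Then $\gamma_k\eta^{q-2}=\eta^\lambda$ and $\gamma_k^p=\eta^{\lambda+p}$.

Nonexpansiveness of the projection, (A.1), and Assumption 2.2 give

$$\mathbb Er_{k+1}^p\le\mathbb Er_k^p-\frac{\gamma_k}B\,\mathbb Er_k^{p+q-2}+2B^p\gamma_k^p.$$

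For every $r\ge0$, we have $r^{p+q-2}\ge\eta^{q-2}(r^p-\eta^p)$. Hence

$$\mathbb Er_{k+1}^p\le\frac{k-1}{k+1}\,\mathbb Er_k^p+C(k+1)^{-1-p/\lambda}.$$

Multiply by $k(k+1)$ and sum over $k\le N$. Since $p\le\lambda$, we obtain $\mathbb Er_{N+1}^p\le CN^{-p/\lambda}$. Jensen's inequality completes the proof. ∎

The next lemma is a moment form of the median device of Nemirovski and Yudin (1983).

**Lemma A.2.** *If $Y_1,\dots,Y_{2r-1}$ are independent and $\mathbb E\|Y_l-y\|\le\eta$, their median $Y$ satisfies $\mathbb E\|Y-y\|^r\le(12\eta)^r$.*

*Proof.* Let $e$ be the $r$th smallest of the errors $e_l=\|Y_l-y\|$. At least $r$ of the vectors lie within $e$ of $y$, so the ball defining $Y$ has radius at most $2e$. That ball contains one of these $r$ vectors, so $\|Y-y\|\le3e$.

At least $r$ errors are no smaller than $e$, so $e^r\le\sum_{|I|=r}\prod_{l\in I}e_l$. Independence gives $\mathbb Ee^r\le4^r\eta^r$. ∎

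**Lemma A.3.** *Run the learning phase and Steps 1–2 of Algorithm 1 along any sequence with $\|x_{k+1}-x_k\|\le\epsilon$, where $x_k$ is determined before iteration $k$. Then $\mathbb E\|G_k-\nabla F(x_k)\|\le C\epsilon$ for each $k$.*

*Proof.* Write $p=p_1$ and $\bar f^{(j)}=f^{(j)}(\cdot\,;\bar\theta_j)$. Define

$$\Delta_k^{(j)}=y_k^{(j)}-y_{k-1}^{(j)},\qquad r_k^{(j)}=y_k^{(j-1)}-\bar f^{(j)}(y_k^{(j)}).$$

*Increments.* At a transport step, condition on everything preceding the sampling of layer $j$. By the fundamental theorem of calculus, the vectors $Z_l=J_l^\top\Delta_k^{(j)}$ are independent with common mean

$$\mu=\bar f^{(j)}(y_k^{(j)})-\bar f^{(j)}(y_{k-1}^{(j)}).$$

Their conditional $p$th moments are at most $(2B)^p\|\Delta_k^{(j)}\|^p$. Since $\Delta_k^{(j-1)}$ is their average and $\|\Delta_k^{(T)}\|\le\epsilon$, downward induction gives $\mathbb E\|\Delta_k^{(j)}\|^p\le C\epsilon^p$ for all $j$.

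*Residuals.* At a transport step,

$$r_k^{(j)}-r_{k-1}^{(j)}=\frac1{b_1}\sum_l(Z_l-\mu).$$

Let $k_0\le k$ be the latest calibration time. Then $r_k^{(j)}-r_{k_0}^{(j)}$ is a sum of at most $Sb_1$ martingale differences, each with $p$th moment at most $C(\epsilon/b_1)^p$. Since $(a_1-1)(p-1)=1$, we have $b_1^{p-1}\ge S$. Thus (A.2) gives

$$\mathbb E\|r_k^{(j)}-r_{k_0}^{(j)}\|^p\le CSb_1^{1-p}\epsilon^p\le C\epsilon^p.$$

It also gives $\mathbb E\|r_{k_0}^{(j)}\|^{p_0}\le Cb_0^{1-p_0}\le C\epsilon^{p_0}$. Therefore $\mathbb E\|r_k^{(j)}\|\le C\epsilon$.

*Inner values.* Let $y_*^{(T)}=x_k$ and $y_*^{(j-1)}=f^{(j)}(y_*^{(j)};\theta_j^*)$. Then

$$\|y_k^{(j-1)}-y_*^{(j-1)}\|\le\|r_k^{(j)}\|+B\|y_k^{(j)}-y_*^{(j)}\|+B\|\bar\theta_j-\theta_j^*\|.$$

Lemma A.1 and induction show that $\mathbb E\|y_k^{(j)}-y_*^{(j)}\|\le C\epsilon$.

*Gradient.* Put $J_j^*=\nabla f^{(j)}(y_*^{(j)};\theta_j^*)$. Starting from $v_0=v_0^*=1$, let $v_j=\bar J_jv_{j-1}$ and $v_j^*=J_j^*v_{j-1}^*$. Then $\|v_j^*\|\le B^j$, and

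$$v_j-v_j^*=\bar J_j(v_{j-1}-v_{j-1}^*)+\big(\bar J_j-\nabla\bar f^{(j)}(y_k^{(j)})\big)v_{j-1}^*+\big(\nabla\bar f^{(j)}(y_k^{(j)})-J_j^*\big)v_{j-1}^*.$$

Because $\bar J_j$ uses fresh samples, the first term has expected norm at most $2B\,\mathbb E\|v_{j-1}-v_{j-1}^*\|$. By (A.2), the second has expected norm at most $Cb_1^{-1/a_1}\le C\epsilon$. By the Lipschitz assumptions and the preceding bounds, the third has expected norm at most $C\epsilon$. Induction up to $j=T$ proves the lemma. ∎

**Proof of Proposition 2.1.** The counts follow from the description of the algorithm. Let $e_k=\|G_k-\nabla F(x_k)\|$. The properties of projection give $\langle G_k,s_k\rangle\le-\|s_k\|^2$ and $\|s_k\|\ge\mathcal R(x_k)-e_k$. Using smoothness and the inequality $t\min\{t,\epsilon\}\ge\epsilon t-\epsilon^2$, we obtain

$$\begin{aligned}F(x_{k+1})&\le F(x_k)-\|s_k\|\min\{\|s_k\|,\epsilon\}+\epsilon e_k+C\epsilon^2\\&\le F(x_k)-\epsilon\mathcal R(x_k)+2\epsilon e_k+C\epsilon^2.\end{aligned}$$

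Sum over $k$, take expectations, and apply Lemma A.3. ∎

**Proof of Theorem 2.1.** Take $M=\lceil\epsilon^{-2}\rceil$ and $S=\lceil M/R\rceil$. Then $\lceil M/S\rceil\le R$ and $S\le2M/R$. By Proposition 2.1, one run meets the stated budgets and has $\mathbb E\mathcal R(\hat x)\le C\epsilon$.

To control the second moment, we validate candidates in the manner of Ghadimi and Lan (2013). Let $\hat x^1,\hat x^2$ come from independent runs. For each run, repeat the learning phase and Steps 1–2 three times along its recorded path, using fresh samples. Let $G^i$ be the median of the three gradient estimates at $\hat x^i$. Conditionally on the two runs, Lemmas A.3 and A.2 show that $e_i=\|G^i-\nabla F(\hat x^i)\|$ has second moment at most $C\epsilon^2$.

Let $\tilde x$ be the candidate with the smaller value of $\|\hat x^i-\Pi_X[\hat x^i-G^i]\|$. Then

$$\mathcal R(\tilde x)\le\min_i\mathcal R(\hat x^i)+e_1+e_2.$$

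By independence,

$$\mathbb E\min_i\mathcal R(\hat x^i)^2\le\mathbb E\mathcal R(\hat x^1)\,\mathbb E\mathcal R(\hat x^2)\le C\epsilon^2.$$

The total cost is that of eight runs. If $R=1$, each of them calibrates only at $k=1$. ∎

## Appendix B. Proof of Theorem 3.1

*Cost of a round.* The choices in Algorithm 2 give

$$\epsilon_i^{\beta-2}\le M\le2\epsilon_i^{\beta-2},\qquad \epsilon_i^{-a_0}/S+S^{a_1-1}\le C\epsilon_i^{-a_0/p_1}.$$

Both $a_1$ and $a_0/p_1$ are at most $\kappa-2$, and both $a_0$ and $\lambda$ are at most $\kappa-\beta$. By Proposition 2.1, round $i$ therefore makes at most $C\epsilon_i^{\beta-\kappa}$ calls.

*Summability of the tolerances.* Let $e_i=\|\hat G_i-\nabla F(\hat x_i)\|$. Lemmas A.3 and A.2 give $\mathbb E[e_i^\kappa\mid\epsilon_i]\le C\epsilon_i^\kappa$. Moreover, $|\rho_i-\mathcal R(\hat x_i)|\le e_i$. Applying (2.2) conditionally on the earlier rounds yields

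$$\mathbb E[\epsilon_i^{\beta-1}\rho_i]\le\mathbb E[F(z_i)-F(z_{i+1})]+C_1\mathbb E\epsilon_i^\beta,\tag{B.1}$$

where $C_1$ does not depend on $A$. Since $\beta\le1$, considering separately whether $\rho_i/A\le\epsilon_i/2$ gives

$$\epsilon_{i+1}^\beta\le2^{-\beta}\epsilon_i^\beta+\frac2A\,\epsilon_i^{\beta-1}\rho_i.\tag{B.2}$$

Let $\Sigma_I=\sum_{i\le I}\mathbb E\epsilon_i^\beta$, which is finite. Summing (B.2) and telescoping (B.1), we find

$$\Sigma_I\le1+2^{-\beta}\Sigma_I+\frac2A(B+C_1\Sigma_I).$$

With $A=4C_1/(1-2^{-\beta})$, it follows that $\sum_{i\ge1}\mathbb E\epsilon_i^\beta\le C$.

*Part (a).* If $\rho_i\le A$, then $\rho_i\le A\epsilon_{i+1}$. Otherwise $\epsilon_{i+1}=1$, and we use $\mathcal R\le\|\nabla F\|\le C$. In both cases, $\mathcal R(\hat x_i)\le C\epsilon_{i+1}+e_i$.

The point $\hat x_i$ is held throughout round $i+1$, and $\epsilon_{i+1}\ge\epsilon_i/2$. Hence

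$$\sum_k\mathcal R(\bar x_k)^\kappa\le C+C\sum_i\epsilon_{i+1}^{\beta-\kappa}\mathcal R(\hat x_i)^\kappa\le C+C\sum_i\big(\epsilon_{i+1}^\beta+\epsilon_i^{\beta-\kappa}e_i^\kappa\big).$$

The right-hand side has expectation at most $C$.

*Part (b).* For $K_0<K$, Jensen's inequality gives

$$K^{2/\kappa}\cdot\frac1K\sum_{k\le K}\mathcal R(\bar x_k)^2\le CK_0K^{2/\kappa-1}+\Big(\sum_{k>K_0}\mathcal R(\bar x_k)^\kappa\Big)^{2/\kappa}.$$

Let $K\to\infty$ and then $K_0\to\infty$. By part (a), the last term vanishes almost surely and in expectation. ∎

## Appendix C. Proofs for Section 4

Constants in this appendix depend only on the exponents. The initial point is $0$, and unused outer layers are the identity on $\mathbb R$ with exact oracles. Except in the learning bound, all $\Theta_j$ are singletons.

### C.1. A Chain with Unequal Scales

Write the decision as $z=(z_1,\dots,z_n)\in(\mathbb R^d)^n$. Choose unit vectors $u_1,\dots,u_n$, together with slopes $\eta_i$ and widths $w_i$ satisfying

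$$0<\eta_i\le w_i,\qquad\eta_{i+1}\le\eta_i,\qquad w_{i+1}\le2w_i,\qquad\sum_i\eta_iw_i\le2^{a_1+1}.\tag{C.1}$$

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Set $m_0=1$ and

$$m_i(z)=\psi(\|z_i/w_i-u_i\|),\qquad y_i(z)=w_im_{i-1}(z)u_i,$$

$$H=\sum_{i=1}^nH_i,\qquad H_i(z)=\eta_i\Big(\sqrt{w_i^2+\|z_i-y_i(z)\|^2}-w_im_{i-1}(z)\Big).$$

Matching block $i-1$ moves the target of block $i$ from $0$ to $w_iu_i$. Note that $\nabla m_i=0$ wherever $m_i=0$.

**Lemma C.1.**

(a) *We have $H\ge0$, $H(0)\le C$, and $\|\nabla H_i\|\le C\eta_i$. Both $H$ and $\nabla H$ are $C$-Lipschitz, even if some of the $y_i(z)$ are replaced by free variables.*

(b) *If $m_i(z)=0$, then $\|\nabla H(z)\|\ge\eta_i/5$.*

*Proof.* (a) The value bounds follow from (C.1). For $i\ge2$, the maps $y_i$ and $w_im_{i-1}$ have first derivatives bounded by $Cw_i/w_{i-1}\le C$ and second derivatives bounded by $Cw_i/w_{i-1}^2\le C/\eta_i$. For $i=1$, they are constant.

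The function $v\mapsto\eta_i\sqrt{w_i^2+\|v\|^2}$ has gradient bounded by $\eta_i$ and Hessian bounded by $1$. Thus $\|\nabla H_i\|\le C\eta_i$ and $\|\nabla^2H_i\|\le C$, whether or not $y_i$ is free. Each block occurs in at most two summands, so $\|\nabla^2H\|\le C$ and $\|\nabla H\|^2\le C\sum_i\eta_i^2\le C$.

(b) Let $l\le i$ be the first index with $\|z_l/w_l-u_l\|>1/4$. Then $m_{l-1}(z)=1$. Hence $\nabla_{z_l}H_l$ is a positive multiple of $z_l-w_lu_l$, with norm at least $\eta_l/\sqrt{17}$.

If $l<n$, the summand $H_{l+1}$ depends on $z_l$ only through $m_l$, and it is nonincreasing in $m_l$. Its gradient in $z_l$ is therefore a nonnegative multiple of the same vector. The claim follows from $\eta_l\ge\eta_i$. ∎

### C.2. Masking

Attach an independent coin $\xi\sim\mathrm{Unif}[0,1]$ to each call. To *mask $v$ with probability $\pi$* is to report $v/\pi$ if $\xi\le\pi$, and zero otherwise. This is unbiased, and the error has $p$th moment at most

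$$2\|v\|^p\pi^{1-p}.\tag{C.2}$$

For the analysis, divide the blocks into consecutive groups. All groups are initially *closed*, and a call may *open* the next one. A point $z$ is *blind* if $m_i(z)=0$ for every currently closed block $i$. Write $\alpha_i(z)=|\langle z_i,u_i\rangle|/\|z_i\|$, with $\alpha_i(z)=0$ when $z_i=0$.

**Lemma C.2.** *Suppose an oracle has the following properties.*

(i) *Whether a call opens a group depends only on its type, its coin, and the number of open groups.*

(ii) *At a blind point, the answer is a function of the query, the coin, and the vectors open after the call, unless $\xi\le\alpha_i(z)$ for some closed block $i$.*

*If an algorithm produces at most $N$ queries and outputs and $d\ge(12Nn)^2$, then for some choice of $u_1,\dots,u_n$, all its outputs are blind with probability at least $3/4$.*

*Proof.* Draw the $u_i$ independently and uniformly from the sphere. Run the algorithm against a surrogate oracle that always answers by the function in (ii). In this run, the closed vectors remain uniform given the history. Hence $\mathbb E\alpha_i(z)\le d^{-1/2}$ for each query or output $z$ and each closed block $i$.

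If $m_i(z)>0$, then $\alpha_i(z)\ge1/2$. The event that $m_i(z)>0$ or $\xi\le\alpha_i(z)$ thus has probability at most $3d^{-1/2}$. With probability at least $1-3Nn/\sqrt d\ge3/4$, none of these events occurs. In that case the true and surrogate runs coincide, and every output is blind. Averaging over the vectors gives a fixed choice with this property. ∎

### C.3. Proof of Theorem 4.1

*The instance.* Write $a=a_1$. Starting from $k_1=1$, set

$$\eta_i=w_i=\tau_{k_i},\qquad k_{i+1}=k_i+\lceil\eta_i^{-a}\rceil.$$

Let $n$ be the last index with $k_n\le K$. For $i<n$, considering whether $\eta_{i+1}\le\eta_i/2$ gives

$$\eta_{i+1}^2\le\tfrac14\eta_i^2+2^a\eta_{i+1}^{2+a}\eta_i^{-a}\le\tfrac14\eta_i^2+2^a\sum_{k_i\le k<k_{i+1}}\tau_k^{2+a}.$$

Thus $\sum_i\eta_i^2\le\frac43(1+2^a)\le2^{a+1}$, and (C.1) holds. Take $f^{(T)}=H$.

*The oracle.* At a query $z$, let $i\le n$ be the largest index with $m_{i-1}(z)>0$.

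A Jacobian call reports $\nabla H$ with the summand $\nabla H_i$ masked with probability $\pi_i=\eta_i^a/8$.

For a value call, let $H^\circ(z)$ be $H(z)$ with the cross term $-2\langle z_i,y_i(z)\rangle$ deleted from under the $i$th square root. Then $|H-H^\circ|\le2\eta_iw_i\alpha_i(z)$. The call reports $H^\circ$ plus the difference $H-H^\circ$ masked with probability $\alpha_i(z)$. If $\alpha_i(z)=0$, it reports $H^\circ=H$.

By Lemma C.1 and (C.2), Assumption 2.1 holds.

*Progress.* Let each block form a group. A Jacobian call opens the first closed block $I$ when $\xi\le\pi_I$. At a blind point, the index $i$ above is at most $I$. Summands before $I$ involve only open vectors. Summands after $I$ have the value and gradient of $\eta_l\sqrt{w_l^2+\|z_l\|^2}$. The answer can therefore depend on a closed vector only if $i=I$ and the masked term is reported. Lemma C.2 applies, and we fix the vectors it provides.

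Let $I_k$ be the first closed block after the coins of $k$ Jacobian calls, with $I_k=n+1$ if none remains. Each coin increases $k_{I}$ in expectation by at most $\pi_I\lceil\eta_I^{-a}\rceil\le1/4$. Markov's inequality gives $\mathbb P(k_{I_k}>k)\le1/4$.

With probability at least $1/2$, therefore, $k_{I_k}\le k$ and $\hat x_k$ is blind. On this event $I_k\le n$, and Lemma C.1(b) gives $\|\nabla H(\hat x_k)\|\ge\eta_{I_k}/5\ge\tau_k/5$. ∎

### C.4. Proof of Theorem 4.2

*Jacobians.* Apply Theorem 4.1 with $K=\lfloor\epsilon^{-2-a_1}\rfloor$ and $\tau_k=\epsilon$. This gives

$$N_1\ge\epsilon^{-2-a_1}.\tag{C.3}$$

*Values against Jacobians.* Fix an integer $1\le R\le1/\epsilon$. Choose $\ell=2^s\epsilon$, with $s\ge0$ an integer, such that

$$\frac1{2R\epsilon}<\ell\le\frac1{R\epsilon}.$$

Use $R$ groups, each with widths $\epsilon,2\epsilon,\dots,\ell$, and let every slope equal $\epsilon$. Then $\sum_i\eta_iw_i\le2R\epsilon\ell\le2$, so (C.1) holds. Call the first block of each group a *gate*.

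Define

$$f^{(T)}(z)=\big(z,\ (y_i(z))_{i\text{ a gate}}\big).$$

Let $f^{(T-1)}$ be $H$ with the gate vectors $y_i$ treated as free variables, and give it an exact oracle. The composition is $H$.

Each gate other than the first follows a block of width $\ell>1/2$. Every gate map $y_i$ therefore has norm at most $\epsilon$, first derivative at most $C\epsilon/\ell$, and second derivative at most $C\epsilon/\ell^2\le C$. Distinct gates depend on distinct blocks. Together with Lemma C.1, this verifies Assumption 2.1(ii).

At a query $z$ to $f^{(T)}$, select the last gate $i$ with $m_{i-1}(z)>0$. Mask its value with probability $\pi_0=\epsilon^{a_0}$, or its Jacobian with probability $\pi_1=(\epsilon/\ell)^{a_1}$, according to the type of call. Report all other components exactly. By (C.2), Assumption 2.1(iv) holds.

Let a call to $f^{(T)}$ open the next group when its coin is at most the corresponding probability. At a blind point, the outer oracle involves no closed vector, because the predecessor of each closed block other than a gate is also closed. The inner oracle can involve only the first closed gate, and in that case this gate is the masked one. Thus Lemma C.2 applies.

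By Lemma C.1(b), a blind output fails unless all $R$ groups are open. The success probability is consequently at most $1/4+(N_0\pi_0+N_1\pi_1)/R$. Since $\epsilon/\ell\le2R\epsilon^2$, we obtain

$$N_0\epsilon^{a_0}+N_1(2R\epsilon^2)^{a_1}\ge R/2.\tag{C.4}$$

When $R=1$, the only gate map is constant, so Jacobian calls need not open anything. The same argument then gives

$$N_0\epsilon^{a_0}\ge1/2.\tag{C.5}$$

*Choice of $R$.* Let $R'=\lceil4N_0\epsilon^{a_0}\rceil$. By (C.5), $N_0\ge R'\epsilon^{-a_0}/6$.

If $R'\le1/\epsilon$, take $R=R'$. Then (C.4) yields $N_1\ge cR^{1-a_1}\epsilon^{-2a_1}$. Otherwise take $R=\lfloor1/\epsilon\rfloor<R'$, for which $R^{1-a_1}\epsilon^{-2a_1}\le C\epsilon^{-1-a_1}$. In both cases, (C.3) completes the bounds on $N_0$ and $N_1$.

*Learning.* Take $\Theta_T=[-1,1]$, $\theta_T^*=\pm\epsilon$, and $f^{(T)}(x;\theta)=\sqrt{1+(x-\theta)^2}$, with exact layer oracles. Let the mean learning subgradient be

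$$v_\pm(\theta)=\operatorname{sign}(\theta\mp\epsilon)\max\{|\theta|,\epsilon\}^{q-1}.$$

This function is nondecreasing, so it is a subgradient of a convex loss. It satisfies $v_\pm(\theta)(\theta\mp\epsilon)\ge2^{1-q}|\theta\mp\epsilon|^q$.

Report it exactly when $|\theta|>\epsilon$, where $v_+=v_-$. Otherwise mask it with probability $\epsilon^\lambda$. Its $p_\theta$th moment is at most $1$, so Assumption 2.2 holds.

With common coins, the two runs coincide except with probability at most $N_\theta\epsilon^\lambda$. Success requires $|\hat x-\theta_T^*|<\epsilon$, which cannot hold for both signs. Hence $N_\theta\epsilon^\lambda\ge1/2$. ∎

### C.5. Proof of Corollary 4.1

For the upper bound, apply Theorem 2.1 with $R=\lfloor\epsilon^{-\max\{0,\,2-a_0/a_1\}}\rfloor$. Then

$$R\epsilon^{-a_0}\le\epsilon^{-\max\{a_0,\,2+a_0/p_1\}},\qquad R^{1-a_1}\epsilon^{-2a_1}\le C\epsilon^{-2-a_0/p_1}.$$

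The total cost is at most $C\epsilon^{-\kappa}$, so we may take $\epsilon=(C/K)^{1/\kappa}$. For $K<C$, return $x_1$.

For the lower bound, Theorem 4.2 and the identity $1/p_1+1/a_1=1$ give

$$\max\{N_0,N_1\}\ge N_0^{1/p_1}N_1^{1/a_1}\ge c\epsilon^{-2-a_0/p_1}.$$

Together with the separate bounds in that theorem, this shows that $K\ge c\epsilon^{-\kappa}$ is necessary. Choose $\epsilon$ to be a sufficiently small multiple of $K^{-1/\kappa}$. Then some problem has $\|\nabla F(\hat x)\|\ge\epsilon/5$ with probability greater than $1/4$.

Finally, (1.2) shows that $\kappa\ge4$, with equality exactly when $a_1=2$, $a_0\le4$, and $\lambda\le4$. ∎
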